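\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*),nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{Sharp generic rates at which PDHG forgets the objective of an infeasible problem, with applications to conic programming}
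\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When primal-dual hybrid gradient (PDHG) is run on a strongly infeasible convex program, the differences of successive iterates converge to the infimal displacement vector, which certifies infeasibility. A range formula of Jiang, Moursi and Vavasis shows that this vector depends only on the domains of the functions involved and of their conjugates. We ask how fast the iterates forget the function values. Suppose that the functions are H\"older continuous with exponent $\alpha$ on otherwise arbitrary closed convex domains. We prove that, for almost every constraint matrix and right-hand side, the errors of the differences and of the primal iterates are at most $k^{-\beta+o(1)}$, where $\beta=\min\{1,1/(2-2\alpha)\}$. This exponent is optimal for every $\alpha$. For semialgebraic domains and $\alpha\ne1/2$ the errors are $O(k^{-\beta})$. The infimal displacement need not be attained. In particular, the differences converge at rate $O(1/k)$ on almost every strongly infeasible second-order cone or semidefinite program.
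\end{abstract}

\section{Introduction}

Very large convex programs are usually handed to first-order solvers, and such a solver must also report when the program has no feasible point. The primal-dual hybrid gradient method (PDHG) of Chambolle and Pock \cite{CP} does so at no extra cost, because a certificate can be read off its iterates. This paper concerns the speed at which the certificate emerges. Throughout,
\[
\boxed{X=\R^n,\quad Y=\R^m,\quad \A\colon X\to Y\text{ is linear},\quad b\in Y,}
\]
and $f\colon X\to\left]-\infty,+\infty\right]$ and $g\colon Y\to\left]-\infty,+\infty\right]$ are convex, lower semicontinuous and proper. For the problem
\begin{equation}\label{e:P}
\underset{x\in X}{\text{minimize}}\quad f(x)+g(\A x-b),
\end{equation}
PDHG generates $z_k=(x_k,y_k)$ by
\begin{equation}\label{e:pdhg}
\begin{aligned}
x_{k+1}&=\prox_{\sigma f}(x_k-\sigma\A^*y_k),\\
y_{k+1}&=\prox_{\tau g^*}\big(y_k+\tau\A(2x_{k+1}-x_k)-\tau b\big),
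\end{aligned}
\end{equation}
where $\sigma,\tau>0$ and $\sigma\tau\norm{\A}^2<1$. Write $z_{k+1}=Tz_k$. The operator $T$ is firmly nonexpansive in the norm given by the matrix $M$ in \eqref{e:incl} below. Hence $z_{k-1}-z_k$ converges to the \emph{infimal displacement vector} $v$, the element of least $M$-norm in $\overline{\ran}(\Id-T)$. Jiang, Moursi and Vavasis \cite[Theorem~3.5]{JMV} proved that
\begin{equation}\label{e:range}
\overline{\ran}(\Id-T)=M^{-1}\Big(\overline{\dom f^*+\A^*(\dom g^*)}\times\overline{b+\dom g-\A(\dom f)}\Big);
\end{equation}
see also \cite{Bui}. Problem \eqref{e:P} is \emph{strongly infeasible} if $0$ lies outside the second factor. Its dual is strongly infeasible if $0$ lies outside the first.

Only domains appear in \eqref{e:range}, whereas every step of \eqref{e:pdhg} uses the values of $f$ and $g$. So PDHG must forget the objective of an infeasible problem. \emph{How fast does it do so, and which property of the objective sets the speed?}

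The known rates are as follows. If $v\in\ran(\Id-T)$, then the differences converge at rate $O(1/\sqrt k)$ and the normalized iterates $-z_k/k$ at rate $O(1/k)$; see Applegate et al.\ \cite{ADLL}, and \cite{LRY} for the Douglas--Rachford method. Park and Ryu \cite{PR} reach $O(1/k)$ for the displacement by switching to a Halpern iteration. For linear programs there are linear rates \cite{ADLL,LY}. For ellipsoid separation, Hough and Vavasis \cite{HV} approximate $v$ at rate $O(1/k)$ by switching to FISTA. Outside the polyhedral case, however, a linear objective already makes $v\in\ran(\Id-T)$ fail on open sets of data (Example~\ref{ex:lin}). The closest results that cover this situation are those of Malitsky \cite{Mal}, for averaged PDHG iterates under equality constraints, and of Andrews, Carpentier and Taylor \cite{ACT}, for the augmented Lagrangian method. With constant parameters, both give $O(1/\sqrt k)$ for the distance to the least constraint violation. We are not aware of an exponent better than $1/2$ for the differences of \eqref{e:pdhg} on general nonpolyhedral infeasible problems.

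Let $\alpha\in\left]0,1\right]$. We call a proper convex function \emph{$\alpha$-H\"older} if its domain is closed and it is H\"older continuous with exponent $\alpha$ on each bounded subset of its domain. The sum of a finite convex function and the indicator function $\iota_C$ of a closed convex set is $1$-H\"older. The negative entropy is $\alpha$-H\"older for every $\alpha<1$. Set
\begin{equation}\label{e:beta}
\boxed{\beta=\frac1{2-2\min\{\alpha,1/2\}}.}
\end{equation}
We prove the following.
\begin{enumerate}
\item If $f$ and $g$ are $\alpha$-H\"older, then for almost every strongly infeasible $(\A,b)$ the differences and the primal iterates converge at rate $O(k^{-\beta+\epsilon})$ for all $\epsilon>0$ (Theorem~\ref{t:main}). The domains are arbitrary. If they are semialgebraic and $\alpha\ne1/2$, one may take $\epsilon=0$.
\item The exponent $\beta$ is optimal for every $\alpha$, and the exceptional set of data cannot be dispensed with (Section~\ref{s:sharp}).
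\item The threshold $\alpha=1/2$ comes from a result of independent interest. At almost every point, the decrease of a convex function near the projection onto its domain obeys a bound with nearly twice the exponent that H\"older continuity provides, up to the Lipschitz level (Theorem~\ref{t:calm}).
\item For almost every second-order cone or semidefinite program with $v\neq0$, the differences converge at rate $O(1/k)$. For arbitrary cones the rate is $O(\sqrt{\log k}/k)$ (Corollary~\ref{c:conic}).
\end{enumerate}

\medskip\noindent{\bf Organization.}
Section~\ref{s:calm} contains the results on convex functions and does not involve PDHG. Section~\ref{s:op} relates $v$ to a least-squares problem and derives rates from local conditions on that problem. Section~\ref{s:main} combines the two and gives the examples. Section~\ref{s:conic} treats conic programs and ellipsoid separation. Two technical proofs are placed in the appendices.

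\section{On the decrease of a convex function near a projection}\label{s:calm}

In this section,
\[
\boxed{\Phi\colon\R^d\to\left]-\infty,+\infty\right]\text{ is }\alpha\text{-H\"older},\quad \Omega=\dom\Phi,\quad P\text{ is the projection onto }\Omega.}
\]
We write $a\lesssim a'$ if $a\le\kappa a'$ for a constant $\kappa$ that does not depend on the running points and indices. For $q\in\R^d$ and $p\in\Omega$, set
\begin{equation}\label{e:D}
\begin{aligned}
\phi_q(p)&=\scal{q-Pq}{Pq-p}\ge0,\\
D_q(p)&=\tfrac12\norm{p-q}^2-\tfrac12\norm{Pq-q}^2=\tfrac12\norm{p-Pq}^2+\phi_q(p).
\end{aligned}
\end{equation}
We say that $\Phi$ is \emph{$\gamma$-calm at $q$} if
\[
\Phi(Pq)-\Phi(p)\lesssim D_q(p)^\gamma\qquad\text{for all $p\in\Omega$ near $Pq$}.
\]
By \eqref{e:D}, $\Phi$ is $(\alpha/2)$-calm everywhere. We show that more is true almost everywhere.

\begin{fact}\label{f:prox}
A proximal mapping on $\R^d$ is nonexpansive and is the gradient of a convex function. At almost every point it has a symmetric derivative with eigenvalues in $[0,1]$.
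\end{fact}
\begin{proof}
See \cite[Chapter~12]{BC} and Rademacher's theorem \cite{EG}.
\end{proof}

\begin{theorem}\label{t:calm}
For almost every $q\in\R^d$, the function $\Phi$ is $\gamma$-calm at $q$ for all $\gamma$ with $0<\gamma<\min\{\alpha,1/2\}$.
\end{theorem}
\begin{proof}
We may lower $\alpha$ and take countable unions of null sets. So it suffices to fix $\gamma<\alpha<1/2$ and to consider $q$ in a fixed ball $U$. Intersecting $\Omega$ with a large closed ball changes neither $Pq$ nor $\Omega$ near $Pq$, for $q\in U$. Thus we assume that $\Omega$ is compact and that $\Phi$ has H\"older constant $\kappa$ on $\Omega$. Fix a smooth compactly supported $\chi\ge0$ with $\chi=1$ on $U$.

For $j\ge0$, the function $q\mapsto\min_{p\in\Omega}\big(\Phi(p)+\kappa2^{j(1-\alpha)}\norm{q-p}\big)$ is convex and $\kappa2^{j(1-\alpha)}$-Lipschitz. On $\Omega$ it lies between $\Phi-\kappa2^{-j\alpha}$ and $\Phi$. Mollifying it at radius $2^{-j}$ gives a smooth convex function $\Phi_j$ on $\R^d$ with
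\begin{equation}\label{e:approx}
\norm{\nabla\Phi_j}\le\kappa2^{j(1-\alpha)}\ \text{ on }\R^d,\qquad
|\Phi_j-\Phi|\le2\kappa2^{-j\alpha}\ \text{ on }\Omega.
\end{equation}
Fix $l\ge0$. For $t\ge0$ let $\pi_t=\prox_{t\Phi_l+\iota_\Omega}$, so that $\pi_0=P$, and let $\pi_t'$ be the derivative in $q$. For a smooth function $\Theta$ put
\[
Q_t(\Theta)=\int\chi(q)\,\scal{\nabla\Theta(\pi_tq)}{\pi_t'(q)\nabla\Theta(\pi_tq)}\,dq.
\]
By Fact~\ref{f:prox}, $\sqrt{Q_t}$ is a seminorm.

\textsc{Claim 1:} $Q_t(\Phi_l)\lesssim2^{l(1-2\alpha)}$, uniformly in $t$ and $l$.

The vector fields $W_j=\nabla\Phi_j\circ\pi_t$ are Lipschitz. Almost everywhere, $\dv W_j$ is the trace of the product of the positive semidefinite matrices $\nabla^2\Phi_j(\pi_tq)$ and $\pi_t'(q)$. It is therefore nonnegative, and
\[
\int\chi\,|\dv W_j|=\int\chi\dv W_j=-\int\scal{\nabla\chi}{W_j}\lesssim2^{j(1-\alpha)}.
\]
Let $j\ge1$, $\Theta=\Phi_j-\Phi_{j-1}$ and $W=W_j-W_{j-1}$. Since $\pi_t$ takes values in $\Omega$, \eqref{e:approx} gives $|\Theta\circ\pi_t|\lesssim2^{-j\alpha}$. Integration by parts yields
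\[
Q_t(\Theta)=\int\chi\scal{\nabla(\Theta\circ\pi_t)}{W}
=-\int(\Theta\circ\pi_t)\big(\scal{\nabla\chi}{W}+\chi\dv W\big)\lesssim2^{j(1-2\alpha)}.
\]
Also $Q_t(\Phi_0)\lesssim1$. Hence $\sqrt{Q_t(\Phi_l)}\lesssim\sum_{j=0}^l2^{j(1/2-\alpha)}\lesssim2^{l(1/2-\alpha)}$.

Now set $t_l=2^{-l(1-\alpha)}$ and $G_l(q)=\Phi_l(Pq)-\Phi_l(\pi_{t_l}q)$.

\textsc{Claim 2:} $\int\chi G_l\lesssim2^{-l\alpha}$.

We have $p=\pi_tq$ if and only if $q-p-t\nabla\Phi_l(p)$ lies in the normal cone $N_\Omega(p)$. Therefore
\[
\pi_{t'}\big(q+(t'-t)\nabla\Phi_l(\pi_tq)\big)=\pi_tq\qquad(t,t'\ge0).
\]
It follows that $(t,q)\mapsto\pi_tq$ is Lipschitz and that $\partial_t\pi_tq=-\pi_t'(q)\nabla\Phi_l(\pi_tq)$ almost everywhere. By Fubini's theorem and \textsc{Claim~1},
\[
\int\chi G_l=\int_0^{t_l}Q_t(\Phi_l)\,dt\lesssim t_l\,2^{l(1-2\alpha)}=2^{-l\alpha}.
\]

To finish, note that $\pi_{t_l}q$ minimizes $\Phi_l+D_q/t_l$ over $\Omega$ and that $D_q\ge0$. Thus
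\begin{equation}\label{e:Gl}
\Phi_l(Pq)-\Phi_l(p)\le G_l(q)+D_q(p)/t_l\qquad(p\in\Omega).
\end{equation}
Taking $p=Pq$ shows that $G_l\ge0$. By \textsc{Claim~2}, $\sum_l2^{l\gamma}G_l(q)<+\infty$ for almost every $q\in U$. Fix such a $q$. If $0<D_q(p)\le1$, choose $l$ with $2^{-l-1}<D_q(p)\le2^{-l}$. Then \eqref{e:approx} and \eqref{e:Gl} give
\[
\Phi(Pq)-\Phi(p)\le G_l(q)+(1+4\kappa)2^{-l\alpha}\lesssim2^{-l\gamma}\lesssim D_q(p)^\gamma.\qedhere
\]
\end{proof}

\begin{remark}
The integration by parts in \textsc{Claim~1} is a real analogue of the Chern--Levine--Nirenberg argument for plurisubharmonic functions \cite{CLN}.
\end{remark}

The endpoint exponent is available where the projection is well behaved. We call $q$ a \emph{smooth point} if, near $q$, the mapping $P$ is $C^2$ and its derivative has constant rank.

\begin{fact}\label{f:sa}
If $\Omega$ is semialgebraic, then almost every point is smooth.
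\end{fact}
\begin{proof}
The mapping $P$ and the rank of its derivative are semialgebraic. Apply $C^2$ cell decomposition \cite{vdDM}.
\end{proof}

\begin{proposition}\label{p:smooth}
Let $q$ be a smooth point and let $J=P'(q)$. Suppose that $\alpha\neq1/2$, and set $\gamma=\min\{\alpha,1/2\}$. Then:
\begin{enumerate}
\item $|\scal{\nu}{p-Pq}|\lesssim\norm{\nu}\,\phi_q(p)$ for $\nu\in\ker J$ and $p\in\Omega$.
\item $\phi_q(P(q+\eta))\le\norm{\eta}^2/4$ for every $\eta$.
\item $\Phi\circ P$ is H\"older continuous with exponent $2\gamma$ near $q$.
\item $\Phi$ is $\gamma$-calm at $q$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:1}.
\end{proof}

\section{The PDHG operator, the least-squares problem, and the infimal displacement vector}\label{s:op}

In this section $C=\dom f$ and $K=\dom g$ are closed. For $p=(x,s)\in X\times Y$ we set
\[
\boxed{\Phi(p)=f(x)+g(s),\qquad \Omega=C\times K,\qquad Lp=\A x-s.}
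\]
Thus \eqref{e:P} asks to minimize $\Phi(p)$ subject to $Lp=b$, and $L^*y=(\A^*y,-y)$. To cover dual infeasibility later, we let $\B$ be either $\A$ or $-\A$, and we study the iteration $z_k=Tz_{k-1}$ defined by
\begin{equation}\label{e:incl}
M(z_{k-1}-z_k)\in\begin{pmatrix}\partial f(x_k)+\A^*y_k\\ \partial g^*(y_k)+b-\A x_k\end{pmatrix},
\qquad
M=\begin{pmatrix}\frac1\sigma\Id&-\B^*\\-\B&\frac1\tau\Id\end{pmatrix}.
\end{equation}

\begin{fact}\label{f:T}
For $\B=\A$, iteration \eqref{e:incl} is \eqref{e:pdhg}. For either sign, $M$ is positive definite and $T$ is firmly nonexpansive for $\norm{z}_M=\scal z{Mz}^{1/2}$. Moreover, $z_{k-1}-z_k\to v$ and $z_k/k\to-v$.
\end{fact}
\begin{proof}
See \cite[Section~3]{JMV}. For either sign, $T$ is the resolvent of an operator that is maximally monotone for the $M$-inner product. The limits are due to \cite{BBR} and \cite{Pazy}.
\end{proof}

\subsection{The least-squares problem: Static properties}

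Let $h$ be the element of least norm in $\overline{b-L(\Omega)}$, which is the second factor in \eqref{e:range}. Strong infeasibility means $h\ne0$. Put
\[
\Gamma(p)=\tfrac12\norm{b-Lp}^2-\tfrac12\norm h^2\qquad(p\in\Omega).
\]
Our only structural hypothesis is quadratic growth:
\begin{equation}\label{e:Q}\tag{Q}
\boxed{\text{there is $\bar p\in\Omega$ with $\Gamma(\bar p)=0$ and $\norm{p-\bar p}^2\lesssim\Gamma(p)$ for $p\in\Omega$ near $\bar p$.}}
\end{equation}
It involves $f$ and $g$ only through their domains. By convexity, $\bar p=(\bar x,\bar s)$ is then the only minimizer of $\Gamma$, and $h=b-L\bar p$. We set $\bar\nu=L^*h\in N_\Omega(\bar p)$ and $\bar q=\bar p+\bar\nu$, so that $P\bar q=\bar p$. With $\phi=\phi_{\bar q}$ we have
\begin{equation}\label{e:Gamma}
\phi(p)=-\scal{\bar\nu}{p-\bar p},\qquad \Gamma(p)=\tfrac12\norm{L(p-\bar p)}^2+\phi(p),\qquad D_{\bar q}\lesssim\Gamma\ \text{ near }\bar p.
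\end{equation}

The next result transfers statements about almost every point $q$ to statements about almost all data. Dimension counts of this kind go back to \cite{PT}; see also \cite{DL}.

\begin{proposition}\label{p:generic}
Fix $C$, $K$ and a Lebesgue null set $\mathcal N\subseteq X\times Y$. For almost every $(\A,b)\in\R^{m\times n}\times\R^m$, either $h=0$, or \eqref{e:Q} holds and $\bar q\notin\mathcal N$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:2}.
\end{proof}

\subsection{PDHG under quadratic growth: Dynamic behaviour}

We assume \eqref{e:Q} in this subsection. By \eqref{e:incl}, for $k\ge1$ there are $a_k\in X$ and $p_k=(x_k,s_k)\in\Omega$ with
\begin{equation}\label{e:pk}
M(z_{k-1}-z_k)=(a_k,\,b-Lp_k),\qquad \zeta_k:=(a_k,0)-L^*y_k\in\partial\Phi(p_k).
\end{equation}

\begin{lemma}\label{l:v}
We have $v=(0,\tau h)$ and $p_k\to\bar p$.
\end{lemma}
\begin{proof}
Write $v=(v_R,v_D)$. Since $\bar p$ is unique, the recession cone $\rec\Omega$ meets $\ker L$ only at $0$. The sequence $(Lp_k)$ converges by Fact~\ref{f:T}, so $(p_k)$ is bounded. Hence $v_R=-\lim x_k/k=0$, $b-Lp_k\to v_D/\tau$ and $\zeta_k/k\to L^*v_D$.

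For $p\in\Omega$ we have $\scal{\zeta_k}{p-p_k}\le\Phi(p)-\Phi(p_k)$, and the right side is bounded above. Divide by $k$. Every cluster point $p'$ of $(p_k)$ then satisfies $L^*v_D\in N_\Omega(p')$ and $v_D=\tau(b-Lp')$. So $p'$ minimizes $\Gamma$, and $p'=\bar p$.
\end{proof}

We pass to the moving frame and set
\[
w_k=z_k+kv=(x_k,u_k),\qquad e_k=w_{k-1}-w_k=z_{k-1}-z_k-v,\qquad \xi_k=p_k-\bar p.
\]
Then $e_k\to0$ and $u_k=o(k)$. Since $Mv=(-\tau\B^*h,h)$, relation \eqref{e:pk} gives, with $r_k=a_k+\tau\B^*h$,
\begin{align}
Me_k&=(r_k,-L\xi_k),\label{e:Me}\\
u_k-u_{k-1}&=\tau L\xi_k+\tau\B(x_k-x_{k-1}),\label{e:du}\\
\zeta_k&=(r_k-\tau\B^*h,0)-L^*u_k+k\tau\bar\nu.\label{e:zeta}
\end{align}
The last term of \eqref{e:zeta} makes $\Phi$ compete with the growing penalty $k\tau\phi$, much as in the multiscale systems of \cite{AC}.

Abbreviate $\phi_k=\phi(p_k)$ and $\Gamma_k=\Gamma(p_k)$, and define two nonnegative quantities:
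\[
E_k=\norm{z_{k-1}-z_k}_M^2-\norm v_M^2=\norm{e_k}_M^2+2\tau\phi_k,\qquad
\psi_k=\Phi(\bar p)-\Phi(p_k)+\scal{\zeta_k}{\xi_k}.
\]
All estimates below are meant for large $k$. Firm nonexpansiveness gives
\begin{equation}\label{e:Emono}
\Delta_k^2\le E_{k-1}-E_k,\qquad\text{where }\Delta_k=\norm{e_k-e_{k-1}}_M.
\end{equation}
From \eqref{e:Q}, \eqref{e:Gamma}, \eqref{e:Me} and \eqref{e:du} we get
\begin{equation}\label{e:equiv}
\norm{\xi_k}^2\lesssim\Gamma_k\lesssim E_k\lesssim\Gamma_k+\Gamma_{k-1}.
\end{equation}
In particular, the error that we want to bound satisfies
\[
\err_k:=\norm{z_{k-1}-z_k-v}+\norm{x_k-\bar x}\lesssim\sqrt{E_k}.
\]
The following lemma is what takes us past the exponent $1/2$.

\begin{lemma}\label{l:H}
There are a sequence $(H_k)$ and a constant $\kappa_0>0$ such that
\[
\psi_k\lesssim H_k\le\psi_k+\tfrac12E_k\qquad\text{and}\qquad H_k\le H_{k-1}-\kappa_0E_k.
\]
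\end{lemma}
\begin{proof}
Since $\zeta_{k-1}\in\partial\Phi(p_{k-1})$, we have $\psi_k-\psi_{k-1}\le\scal{\zeta_k-\zeta_{k-1}}{\xi_k}$. By \eqref{e:zeta} and \eqref{e:du}, the right side equals
\[
\scal{r_k-r_{k-1}}{x_k-\bar x}-\tau\norm{L\xi_k}^2-\tau\phi_k-\tau\scal{L\xi_k}{\B(x_k-x_{k-1})}.
\]
To cancel the last term, let $\omega_k=\tau\scal{L\xi_k}{\B(x_k-\bar x)}$. Then
\[
\omega_k-\omega_{k-1}=\tau\scal{L\xi_k}{\B(x_k-x_{k-1})}+\tau\scal{L\xi_k-L\xi_{k-1}}{\B(x_{k-1}-\bar x)}.
\]
By \eqref{e:Me}, both $r_k-r_{k-1}$ and $L\xi_k-L\xi_{k-1}$ are $O(\Delta_k)$. Using \eqref{e:equiv} and Young's inequality, we obtain
\begin{align*}
(\psi_k+\omega_k)-(\psi_{k-1}+\omega_{k-1})
&\le-\tau\Gamma_k+O\big(\Delta_k(\norm{\xi_k}+\norm{\xi_{k-1}})\big)\\
&\le-\tau\Gamma_k+\tfrac\tau4(\Gamma_k+\Gamma_{k-1})+\Lambda\Delta_k^2
\end{align*}
for some $\Lambda>0$. By \eqref{e:equiv} we may enlarge $\Lambda$ so that $|\omega_k|\le\Lambda E_k$. Put
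\[
\widetilde H_k=\psi_k+\omega_k+\tfrac\tau2\Gamma_k+\Lambda E_k.
\]
Then $\psi_k\le\widetilde H_k\lesssim\psi_k+E_k$, and \eqref{e:Emono} gives $\widetilde H_k-\widetilde H_{k-1}\le-\frac\tau4(\Gamma_k+\Gamma_{k-1})$. In view of \eqref{e:equiv}, a small positive multiple of $\widetilde H_k$ has the required properties.
\end{proof}

For $u\in Y$ define
\[
\ell_u=(\tau\B^*h,0)+L^*u,\qquad
R_k(u)=\Phi(\bar p)-\Phi(p_k)-\scal{\ell_u}{\xi_k},
\]
\[
V_k(u)=\norm{w_k-(\bar x,u)}_M^2+kH_k.
\]

\begin{lemma}\label{l:V}
For all large $k$ and all $u\in Y$,
\begin{gather}
V_k(u)-V_{k-1}(u)\le-H_k-\tfrac12\kappa_0kE_k+2\big(R_k(u)-(k-1)\tau\phi_k\big),\label{e:V}\\
\kappa_0k^2E_{2k}\le V_k(u).\label{e:tail}
\end{gather}
\end{lemma}
\begin{proof}
Let $\bar w=(\bar x,u)$. By \eqref{e:Me} and \eqref{e:zeta},
\begin{align*}
\scal{Me_k}{w_k-\bar w}&=\scal{(r_k,0)-L^*(u_k-u)}{\xi_k}\\
&=\scal{\zeta_k+\ell_u-k\tau\bar\nu}{\xi_k}=\psi_k+k\tau\phi_k-R_k(u).
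\end{align*}
Hence
\[
\norm{w_{k-1}-\bar w}_M^2-\norm{w_k-\bar w}_M^2=E_k+2\psi_k+2(k-1)\tau\phi_k-2R_k(u).
\]
Lemma~\ref{l:H} gives $E_k+2\psi_k\ge2H_k$ and $kH_k-(k-1)H_{k-1}\le H_k-\kappa_0(k-1)E_k$. This proves \eqref{e:V}. Since $(E_k)$ is nonincreasing, $\kappa_0kE_{2k}\le\kappa_0\sum_{j=k+1}^{2k}E_j\le H_k$, which proves \eqref{e:tail}.
\end{proof}

\begin{theorem}\label{t:local}
Under \eqref{e:Q}, the following hold for every starting point.
\begin{enumerate}
\item If $\Phi$ is $\gamma$-calm at $\bar q$ with $0<\gamma<1/2$, then $\err_k=O(k^{-1/(2-2\gamma)})$.
\item If $\Phi$ is $\frac12$-calm at $\bar q$, then $\err_k=O(\sqrt{\log k}/k)$.
\item If $v\in\ran(\Id-T)$, then $\err_k=o(1/k)$.
\item If $\bar q$ is a smooth point and $\Phi$ is $\alpha$-H\"older with $\alpha>1/2$, then $\err_k=O(1/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)\&(ii): Let $\Phi$ be $\gamma$-calm at $\bar q$ with $\gamma\le1/2$. By \eqref{e:Gamma} and \eqref{e:equiv}, $R_k(0)\lesssim\Gamma_k^\gamma+\norm{\xi_k}\lesssim E_k^\gamma$. Young's inequality gives
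\begin{equation}\label{e:young}
2R_k(0)-\tfrac12\kappa_0kE_k\lesssim k^{-\gamma/(1-\gamma)}.
\end{equation}
Summing \eqref{e:V}, we find $V_k(0)=O(k^{1-\gamma/(1-\gamma)})$ if $\gamma<1/2$, and $V_k(0)=O(\log k)$ if $\gamma=1/2$. By \eqref{e:tail} and monotonicity, $E_k$ is $O(k^{-1/(1-\gamma)})$ in the first case and $O(k^{-2}\log k)$ in the second.

(iii): Apply \eqref{e:Me} and \eqref{e:zeta}, with $k=1$, to the orbit of a point $z$ with $z-Tz=v$. For that orbit $e_1=0$, so $L\xi_1=0$ and $p_1=\bar p$. We obtain $u\in Y$ with $\tau\bar\nu-\ell_u\in\partial\Phi(\bar p)$. Along any orbit this gives $R_k(u)\le\tau\phi_k$. Now \eqref{e:V} shows that $\sum_kkE_k<+\infty$. Since $(E_k)$ is nonincreasing, $k^2E_k\to0$.

(iv): Let $J=P'(\bar q)$, $G=\ker(JL^*)$ and $V_k^*=\min_{u\in G}V_k(u)$. By \eqref{e:tail} it suffices to show that $(V_k^*)$ is bounded.

\textsc{Claim 1:} $V_k^*\le V_{k-1}^*-H_k+O(1/k)$.

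Let $u\in G$ attain $V_{k-1}^*$. Comparison with $0\in G$ shows that $\norm u\lesssim\norm{w_{k-1}-(\bar x,0)}=o(k)$. Since $L^*u\in\ker J$, Proposition~\ref{p:smooth}(i) gives $|\scal{L^*u}{\xi_k}|\le(k-1)\tau\phi_k$ for large $k$. Thus $R_k(u)-(k-1)\tau\phi_k\le R_k(0)$. By Proposition~\ref{p:smooth}(iv), inequality \eqref{e:young} holds with $\gamma=1/2$. The claim follows from \eqref{e:V}.

\textsc{Claim 2:} $V_k^*\lesssim1+kH_k$.

Since $\zeta_k\in\partial\Phi(p_k)$, we have $\psi_k\ge\Phi(\bar p)-\Phi(p)+\scal{\zeta_k}{p-\bar p}$ for all $p\in\Omega$. Take $p=P(\bar q+\eta)=\bar p+J\eta+O(\norm\eta^2)$ with $\eta$ small. By \eqref{e:zeta}, Proposition~\ref{p:smooth}(ii)\&(iii) and $u_k=o(k)$, there is $\kappa>0$ such that
\[
\psi_k\ge-\scal{JL^*u_k}{\eta}-\kappa\norm\eta-\kappa k\norm\eta^2.
\]
The choice $\eta=-JL^*u_k/(2\kappa k)$ tends to $0$, and it gives
\[
k\psi_k\ge\frac{\norm{JL^*u_k}^2}{4\kappa}-\frac{\norm{JL^*u_k}}2.
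\]
Hence $\operatorname{dist}(u_k,G)^2\lesssim\norm{JL^*u_k}^2\lesssim1+k\psi_k\lesssim1+kH_k$. As $(x_k)$ is bounded, the claim follows.

The two claims provide $\kappa_1,\kappa_2>0$ with $V_k^*-V_{k-1}^*\le(\kappa_1-\kappa_2V_k^*)/k$. Therefore $V_k^*\le\max\{V_{k-1}^*,\kappa_1/\kappa_2\}$ for all large $k$.
\end{proof}

\section{The rate for almost all data}\label{s:main}

We can now answer the question of the introduction. Recall that $\beta$ is given by \eqref{e:beta}.

\begin{theorem}\label{t:main}
Let $f$ and $g$ be $\alpha$-H\"older, with domains $C$ and $K$. There is a Lebesgue null set of data $(\A,b)$ outside which the following is true whenever \eqref{e:P} is strongly infeasible. The function $\norm{b+s-\A x}$ has a unique minimizer $(\bar x,\bar s)$ on $C\times K$. For all step sizes with $\sigma\tau\norm{\A}^2<1$ and all starting points, the error
\[
\err_k=\norm{z_{k-1}-z_k-v}+\norm{x_k-\bar x}
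\]
satisfies:
\begin{enumerate}
\item $\err_k=O(k^{-\beta+\epsilon})$ for every $\epsilon>0$.
\item $\err_k=O(\sqrt{\log k}/k)$ if $\alpha=1$.
\item $\err_k=o(1/k)$ if $v\in\ran(\Id-T)$.
\item $\err_k=O(k^{-\beta})$ if $C$ and $K$ are semialgebraic and $\alpha\ne1/2$.
\end{enumerate}
For {\rm(ii)--(iv)} the null set depends only on $C$ and $K$.
\end{theorem}
\begin{proof}
In each case we apply Proposition~\ref{p:generic} with a suitable $\mathcal N$.

(i): Let $\mathcal N$ be the exceptional set of Theorem~\ref{t:calm}. Use Theorem~\ref{t:local}(i) and let $\gamma\uparrow\min\{\alpha,1/2\}$.

(ii)\&(iii): Let $\mathcal N=\varnothing$. A $1$-H\"older function is $\frac12$-calm everywhere. Use Theorem~\ref{t:local}(ii)\&(iii).

(iv): Let $\mathcal N$ be the set of points that are not smooth, which is null by Fact~\ref{f:sa}. For $\alpha<1/2$ use Proposition~\ref{p:smooth}(iv) and Theorem~\ref{t:local}(i). For $\alpha>1/2$ use Theorem~\ref{t:local}(iv).
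\end{proof}

In (iv) only the domains are required to be semialgebraic. The functions themselves may oscillate at all scales, as in the first example below.

\subsection{Sharpness}\label{s:sharp}

Let $\mathbb D$ be the closed unit disc in $\R^2$. We begin with $\alpha<1/2$, where the bound in Theorem~\ref{t:main}(iv) cannot be improved even to $o(k^{-\beta})$.

\begin{example}\label{ex:rough}
Let $0<\alpha<1/2$, $X=\R$, $Y=\R^2$ and $f=\iota_{\{0\}}$. There is an $\alpha$-H\"older function $g$ with domain $\mathbb D$ such that
\[
\limsup_{k\to\infty}\,k^{\beta}\norm{z_{k-1}-z_k-v}>0
\]
for all infeasible data $(\A,b)$, all admissible step sizes and all starting points.
\end{example}
\begin{proof}
For $s\in\mathbb D$ let $\rho=1-\norm s^2$ and let $\theta$ be the polar angle. Let $\chi\colon\R\to[0,1]$ be smooth, supported in $[1,2]$, and equal to $1$ on $[5/4,7/4]$. On $\mathbb D$ define
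\[
g=-\rho^\alpha+\epsilon S,\qquad S=\sum_{j\ge2}4^{-j\alpha}\chi(4^j\rho)\sin(2^j\theta),
\]
where $\epsilon>0$ is small and depends only on $\alpha$ and $\chi$. The terms of $S$ have disjoint supports, and $4^{-j}\le\rho\le2\cdot4^{-j}$ on the $j$th one. In the open disc, the second derivative of $-\rho^\alpha$ in a direction $\eta$ is
\[
2\alpha\rho^{\alpha-1}\norm\eta^2+4\alpha(1-\alpha)\rho^{\alpha-2}\scal s\eta^2.
\]
That of $S$ is bounded in absolute value by a constant times
\[
\rho^{\alpha-1}\norm\eta^2+\rho^{\alpha-3/2}\norm\eta\,|\scal s\eta|+\rho^{\alpha-2}\scal s\eta^2.
\]
So $g$ is convex for small $\epsilon$. It is continuous on $\mathbb D$, and $\norm{\nabla g}\lesssim\rho^{\alpha-1}$. Integrating along the path $s$, $(1-t)s$, $(1-t)s'$, $s'$ with $t=\norm{s-s'}/2$ shows that $g$ is $\alpha$-H\"older. Since $g\le-(1-\epsilon)\rho^\alpha$ and $g=0$ on the unit circle, $g$ has no subgradient on that circle.

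Infeasibility means that $\delta=\norm b-1>0$. Condition \eqref{e:Q} holds with $\bar s=-b/\norm b$ and $h=-\delta\bar s$. By Lemma~\ref{l:v}, \eqref{e:pk} and \eqref{e:du}, we have $s_k\to\bar s$ and, for $k\ge2$,
\[
\nabla g(s_k)=y_k=k\tau\delta\bar s+u_k,\qquad \norm{e_k}=\norm{u_k-u_{k-1}}=\tau\norm{s_k-\bar s}.
\]
Now $\scal{\nabla g(s)}{s}=2\norm s^2\rho^{\alpha-1}(\alpha+O(\epsilon))$, and $\scal{y_k}{s_k}\sim k\tau\delta$. Hence
\[
\rho(s_k)=\Big(\frac{2\alpha}{k\tau\delta}\Big)^{2\beta}\big(1+O(\epsilon)+o(1)\big).
\]
If $\epsilon$ is small, then for every large $j$ there is $k_j$ with $4^j\rho(s_{k_j})\in[5/4,7/4]$. The numbers $2^j$ and $k_j^\beta$ are comparable.

Suppose that $\norm{e_k}=o(k^{-\beta})$. Then $\norm{s_k-\bar s}=o(k^{-\beta})$ and, as $\beta<1$, $\norm{u_k}=o(k^{1-\beta})$. Let $s^\perp$ denote $s$ rotated by $\pi/2$. At $k=k_j$,
\[
\epsilon2^{j(1-2\alpha)}\cos\big(2^j\theta(s_k)\big)=\scal{\nabla g(s_k)}{s_k^\perp}
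=k\tau\delta\scal{\bar s-s_k}{s_k^\perp}+\scal{u_k}{s_k^\perp}=o(k^{1-\beta}).
\]
We have $\beta(1-2\alpha)=1-\beta$ and $2^j\norm{s_{k_j}-\bar s}\to0$. It follows that $\cos(2^j\theta(\bar s))\to0$. This contradicts $\cos2t=2\cos^2t-1$.
\end{proof}

For $\alpha\ge1/2$ we have $\beta=1$. The next two examples are $1$-H\"older. They show that neither term of $\err_k$ admits a larger exponent for almost all data.

\begin{example}\label{ex:lin}
Let $X=\R^2$, $Y=\R$, $f=\iota_{\mathbb D}+\scal c\cdot$, $g=\iota_{\{0\}}$ and $\A=\scal a\cdot$. Suppose that $a$ and $c$ are linearly independent and that $b>\norm a$. Then $\liminf k\norm{x_k-\bar x}>0$ for every starting point, and $v\notin\ran(\Id-T)$.
\end{example}
\begin{proof}
Here $\bar x=a/\norm a$ and $h=b-\norm a$. Condition \eqref{e:Q} holds because $\phi(x,0)\ge\frac12h\norm a\norm{x-\bar x}^2$. By \eqref{e:zeta},
\[
r_k+\big((k-1)\tau h-u_k\big)a=c+\mu_kx_k
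\]
for some $\mu_k\ge0$, and so $\mu_k\sim k\tau h\norm a$. For a unit vector $\eta\perp a$ we get $k\scal{x_k-\bar x}\eta\to-\scal c\eta/(\tau h\norm a)\ne0$. The last assertion follows from Theorem~\ref{t:local}(iii).
\end{proof}

\begin{example}
Let $X=\R$, $Y=\R^2$, $f=\iota_{\{0\}}$, $g=\iota_{\mathbb D}$ and $\delta=\norm b-1>0$. Suppose that $x_0=0$, that $\scal{y_0}b\le0$ and that $y_0\notin\R b$. Then $\norm{z_{k-1}-z_k-v}\ge k^{-1-1/\delta-o(1)}$, where $\delta$ may be arbitrarily large.
\end{example}
\begin{proof}
Let $q_k=y_{k-1}/\tau-b$. By induction, $\scal{y_{k-1}}b\le0$, $\norm{q_k}\ge\norm b$ and $y_k=\tau(1-1/\norm{q_k})q_k$. So step $k$ multiplies the component of $y$ orthogonal to $b$ by $1-1/\norm{q_k}$, and $\norm{q_k}\sim k\delta$. This component therefore has size $k^{-1/\delta+o(1)}$, and its increments have size $k^{-1-1/\delta+o(1)}$. The corresponding component of $v$ is zero.
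\end{proof}

Finally, no power rate is valid for all data.

\begin{example}
Let $X=Y=\R$, $\A=0$, $b=1$, $g=\iota_{\{0\}}$ and $0<\epsilon<1$. Let $f(x)=-(1+x)^{1-\epsilon}$ with domain $\R_+$. Then $f$ and $g$ are $1$-H\"older, $v\ne0$, and $k^{-\epsilon}\lesssim\norm{z_{k-1}-z_k-v}$.
\end{example}
\begin{proof}
For $k\ge2$ we have $x_k-x_{k-1}=\sigma(1-\epsilon)(1+x_k)^{-\epsilon}$. Thus $x_k\to+\infty$ and $x_k=O(k)$. This gives $v=(0,\tau)$ and the stated bound.
\end{proof}

\section{Application to conic programming}\label{s:conic}

\subsection{Primal and dual infeasibility}

Let $c\in X$, and replace $f$ by $f+\scal c\cdot$ in \eqref{e:P} and \eqref{e:pdhg}. The first factor of \eqref{e:range} can be treated like the second.

\begin{corollary}\label{c:dual}
Fix $b$, and suppose that $f^*$ and $g^*$ are $\alpha$-H\"older. For almost every $(\A,c)$ for which the dual problem is strongly infeasible, $(y_k)$ converges to a point $\bar y$. Moreover, statements {\rm(i)--(iv)} of Theorem~\ref{t:main} hold for $\norm{z_{k-1}-z_k-v}+\norm{y_k-\bar y}$, with $\dom g^*$ and $\dom f^*$ in place of $C$ and $K$.
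\end{corollary}
\begin{proof}
Exchange the two rows of \eqref{e:incl}. The sequence $(y_k,x_k)$ satisfies \eqref{e:incl} with $(f,g,\A,b,\B,\sigma,\tau)$ replaced by $(g^*+\scal b\cdot,\,f^*,\,-\A^*,\,c,\,\A^*,\,\tau,\,\sigma)$. The proof of Theorem~\ref{t:main} covers both signs of $\B$.
\end{proof}

\begin{corollary}\label{c:conic}
Let $C\subseteq X$ and $K\subseteq Y$ be closed convex cones, and apply PDHG to
\[
\underset{x\in C}{\text{\rm minimize}}\quad\scal cx\qquad\text{\rm subject to}\quad\A x-b\in K.
\]
For almost every $(\A,b,c)$, either $v=0$ or $\norm{z_{k-1}-z_k-v}=O(\sqrt{\log k}/k)$. If the cones are semialgebraic, as in second-order cone and semidefinite programming, the bound is $O(1/k)$.
\end{corollary}
\begin{proof}
If $v\neq0$, then $0$ lies outside one of the factors in \eqref{e:range}. Apply Theorem~\ref{t:main} or Corollary~\ref{c:dual} with $\alpha=1$. The exceptional sets of $(\A,b)$ and of $(\A,c)$ depend only on the cones and their polars.
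\end{proof}

\subsection{Application to the ellipsoid separation problem}

Structured data may lie in the exceptional set, but then \eqref{e:Q} can be checked directly. We do so for the formulation in \cite[Section~6.2]{JMV}. Two finite families of ellipsoids in $\R^d$ have centres $c_i$ and $d_j$ and invertible shape matrices $A_i$ and $B_j$. The set $C$ is a product of second-order cones $\{(\lambda,t):\norm t\le\lambda\}$, one for each ellipsoid. We take $f=\iota_C$, $g=\iota_{\{0\}}$ and $b=(1,1,0)$. The operator $\A$ sends a block $(\lambda,t)$ to $(\lambda,0,\lambda c_i+A_it)$ for the first family and to $(0,\lambda,-\lambda d_j+B_jt)$ for the second.

Suppose that the families are strictly separable. By \cite[Theorems~6.15 and~6.19, Lemma~6.16]{JMV}, $v\in\ran(\Id-T)$, and $h=(h_1,h_2,h_3)$ has $h_3\neq0$ and encodes a separating hyperplane.

\begin{theorem}
If $\norm{b-\A x}$ has only one minimizer on $C$, then $\err_k=o(1/k)$. The minimizer is unique when each family has one member. For any fixed shape matrices, it is also unique for almost all centres that make the families strictly separable.
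\end{theorem}
\begin{proof}
Let $F=C\cap(\A^*h)^\perp$. This face contains all minimizers. Every block of $\A^*h$ is nonzero because $h_3\ne0$, so each block of $F$ is $\{0\}$ or a ray. Consider the contribution of a block $(\lambda,t)$ of $x\in C$ to $\phi(x,0)=-\scal{\A^*h}x$. In the first case it is at least a positive multiple of $\norm{(\lambda,t)}$. If the ray is $\R_+(1,\eta)$, it is a positive multiple of $\lambda-\scal\eta t$, and $\norm{t-\lambda\eta}^2\le2\lambda(\lambda-\scal\eta t)$. Hence $\operatorname{dist}(x,F)^2\lesssim\phi(x,0)$ near $\bar x$.

The cone $F$ is polyhedral. If $\bar x$ is unique, Hoffman's bound \cite{Hof} gives $\norm{x'-\bar x}\lesssim\norm{\A(x'-\bar x)}$ for $x'\in F$. Together these estimates yield \eqref{e:Q}, and Theorem~\ref{t:local}(iii) applies.

With one ellipsoid in each family, the first two rows of $\A x=b-h$ determine $x\in F$. In general the minimizers form a polytope in $F$. If it is not a point, follow a line in it to its boundary. We find a minimizer that vanishes on a block where $F$ is a ray, say block $i$ of the first family. Then $h$ equals the least residual of the problem with that block deleted, and this residual does not depend on $c_i$. The ray condition reads $h_1+\scal{c_i}{h_3}+\norm{A_i^*h_3}=0$, which confines $c_i$ to a hyperplane. The second family is handled in the same way, and Fubini's theorem completes the proof.
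\end{proof}

\section{Conclusion}

The closure of the range of the displacement operator of PDHG depends only on domains, but the speed at which the displacements approach $v$ depends on the objective. For almost all strongly infeasible data, the best exponent valid for all $\alpha$-H\"older objectives is $\min\{1,1/(2-2\alpha)\}$. It requires neither attainment of $v$ nor smoothness of the domains.

Our bounds are asymptotic, with constants that depend on the instance, and a particular objective may converge faster than the worst one in its class. We do not know whether the factors $k^\epsilon$ and $\sqrt{\log k}$ are needed for general domains, or whether a logarithmic factor occurs at $\alpha=1/2$ for semialgebraic ones.

\appendix
\section{Proofs for the results of Section~\ref{s:calm}}\label{a:1}

\begin{proof}[Proof of Proposition~\ref{p:smooth}]
Write $\bar p=Pq$.

(i): By the rank theorem, the fibre $P^{-1}(\bar p)=\bar p+N_\Omega(\bar p)$ is, near $q$, a submanifold with tangent space $\ker J$ at $q$. Being convex, it lies in $q+\ker J$, and so it coincides with that affine space near $q$. Hence $q-\bar p+\nu\in N_\Omega(\bar p)$ for all small $\nu\in\ker J$. This says that $\scal\nu{p-\bar p}\le\phi_q(p)$ on $\Omega$. Rescale $\nu$ and use both signs.

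(ii): Let $p'=P(q+\eta)$. The inequality $\scal{q+\eta-p'}{\bar p-p'}\le0$ gives
\[
\phi_q(p')\le\scal\eta{p'-\bar p}-\norm{p'-\bar p}^2\le\norm\eta^2/4.
\]

(iii): Let $\Psi=\Phi\circ P$, and let $P$ be $C^2$ on a neighbourhood of the closed ball of radius $3r$ about $q$. Suppose that $\norm{q'-q}\le r$ and $0<\norm\eta\le r$. The midpoint of $Pq'$ and $P(q'+2\eta)$ lies in $\Omega$, within $O(\norm\eta^2)$ of $P(q'+\eta)$. Convexity and H\"older continuity of $\Phi$ give
\[
\Psi(q'+\eta)-\Psi(q')\le\tfrac12\big(\Psi(q'+2\eta)-\Psi(q')\big)+O(\norm\eta^{2\alpha}).
\]
As in the classical proof of Marchaud's inequality, iterate this $l$ times, where $r<2^l\norm\eta\le2r$. We get
\[
\Psi(q'+\eta)-\Psi(q')\lesssim2^{-l}+\norm\eta^{2\alpha}\sum_{i<l}2^{i(2\alpha-1)}\lesssim\norm\eta^{\min\{2\alpha,1\}}.
\]
Exchanging the two points gives the two-sided bound near $q$.

(iv): The symmetric matrix $J$ is invertible on $(\ker J)^\perp$. By the inverse function theorem, for $p\in\Omega$ near $\bar p$ there is $\eta\in(\ker J)^\perp$ such that $\norm\eta\lesssim\norm{p-\bar p}$ and $p'=P(q+\eta)$ satisfies $p'-p\in\ker J$. Apply (i) with $\nu=p'-p$ to both $p$ and $p'$, and then use (ii):
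\[
\norm{p'-p}\lesssim\phi_q(p)+\phi_q(p')\lesssim D_q(p).
\]
By (iii), $\Phi(\bar p)-\Phi(p)\lesssim\norm\eta^{2\gamma}+\norm{p'-p}^\alpha\lesssim D_q(p)^\gamma$.
\end{proof}

\section{Proofs for the results of Section~\ref{s:op}}\label{a:2}

We use three standard properties of a locally Lipschitz map from an open subset of $\R^{d'}$ to $\R^d$; see \cite[Chapters~2 and~3]{EG}. If $d'<d$, its image is null. If $d'=d$, it sends null sets to null sets. Also, if $d'=d$, the area formula shows that the points where its derivative exists and is singular have a null image.

\begin{proof}[Proof of Proposition~\ref{p:generic}]
\textsc{Claim 1:} For almost every $\A$ and every $b$ with $h\ne0$, there is $\bar p\in\Omega$ with $b-L\bar p=h$.

Suppose that $h\ne0$ is not attained. Then a sequence in $\Omega$ whose residuals tend to $h$ is unbounded. Normalizing it yields $x\in\rec C\smallsetminus\{0\}$ with $s=\A x\in\rec K$. The function $\scal h{L\,\cdot}$ is bounded above on $\Omega$. So $a=\A^*h$ lies in the polar cone $(\rec C)^\ominus$, and $-h\in(\rec K)^\ominus$. The nonpositive numbers $\scal ax$ and $\scal{-h}s$ sum to zero, so both vanish. Thus
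\[
a\in N_{\rec C}(x),\qquad s\in N_{(\rec K)^\ominus}(-h),\qquad \A x=s,\qquad\A^*h=a.
\]
Multiply $(x,s)$ and $(h,a)$ by positive factors so that $x_i=\pm1$ and $h_j=\pm1$ for some coordinates $i$ and $j$. There are finitely many choices of coordinates and signs; fix one.

Let primes denote deletion of coordinate $i$. Then $a'$ is normal at $x'$ to the slice of $\rec C$ on which coordinate $i$ equals $x_i$. So $x'$ is the projection of $x'+a'$ onto that slice, and $a_i$ is determined by $\scal ax=0$. Hence $(x,a)$ is a locally Lipschitz function of $n-1$ parameters. Likewise $(h,s)$ is a locally Lipschitz function of $m-1$ parameters. The equations $\A x=s$ and $\A^*h=a$ express column $i$ and row $j$ of $\A$ as polynomials in these vectors and the other entries. So $\A$ lies in a locally Lipschitz image of a space of dimension
\[
(n-1)+(m-1)+(m-1)(n-1)=mn-1,
\]
which is a null set.

\textsc{Claim 2:} For almost every $(\A,b)$ such that $h\ne0$ is attained at some $\bar p$, the point $\bar q=\bar p+L^*h$ lies outside $\mathcal N$, the derivative $J=P'(\bar q)$ exists, and
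\begin{equation}\label{e:inj}
\ker(\Id-J)\cap\ker L=\{0\}.
\end{equation}

Fix $j\in\{1,\dots,m\}$. Given $q\in X\times Y$ and $\A'\in\R^{(m-1)\times n}$, write $Pq=(x,s)$ and $q-Pq=(a,-h)$. On the open set where $h_j\ne0$, define $\Xi_j(q,\A')=(\A,b)$ as follows. The rows of $\A$ other than row $j$ form $\A'$, row $j$ is determined by $\A^*h=a$, and $b=h+\A x-s$. The map $\Xi_j$ is locally Lipschitz between spaces of the same dimension $mn+m$. Every $(\A,b)$ as in the claim equals $\Xi_j(\bar q,\A')$ for some $j$ and $\A'$.

Discard the images of the points $(q,\A')$ for which $q\in\mathcal N$, or $P$ is not differentiable at $q$, or the derivative of $\Xi_j$ is singular. These images form a null set. For the remaining data, suppose that $J\xi=\xi$ and $L\xi=0$. In the direction $(\xi,0)$, the derivative of $(x,s)$ is $\xi$, the derivatives of $(a,h)$ and $\A$ vanish, and the derivative of $b$ is $L\xi=0$. Nonsingularity forces $\xi=0$.

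\textsc{Claim 3:} The conclusion of \textsc{Claim~2} implies \eqref{e:Q}.

Otherwise there are $p^i\in\Omega$ with $0<t_i=\norm{p^i-\bar p}\to0$ and $\Gamma(p^i)=o(t_i^2)$. We may assume that $(p^i-\bar p)/t_i$ converges to a unit vector $\xi$. Since $\Gamma(p)=\frac12\norm{L(p-\bar p)}^2+\phi_{\bar q}(p)$, we have $L\xi=0$ and $\phi_{\bar q}(p^i)=o(t_i^2)$. Let $\hat p^i=P(p^i+\bar\nu)=P(\bar q+p^i-\bar p)$. The projection inequality gives
\[
\norm{\hat p^i-p^i}^2\le\scal{\bar\nu}{\hat p^i-p^i}=\phi_{\bar q}(p^i)-\phi_{\bar q}(\hat p^i)\le\phi_{\bar q}(p^i)=o(t_i^2).
\]
Hence $J\xi=\lim(\hat p^i-\bar p)/t_i=\xi$, which contradicts \eqref{e:inj}.
\end{proof}

\end{document}
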